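# Cross-Validation Minimizes IMSE at Almost Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Plutowski, Sakata and White showed that cross-validation estimates the Integrated Mean Squared Error (IMSE) of a network of fixed size. They noted that the optimality theorems known for linear estimators had no counterpart for neural networks. We prove such a theorem. Choose the size of a network by cross-validation, and retrain it on all the data. Under an entropy condition, which we verify for deep networks with a growing Lipschitz bound, the ratio of its error to the smallest IMSE among the candidates tends to one. This holds with probability one, outside a set of sample sizes of density zero. In general the exceptional set cannot be removed. We assume no convexity, uniqueness of optimal weights, or stability of training. The main step shows that the error of nonconvex least squares follows a deterministic nonincreasing curve, up to a remainder which for large networks is of smaller order than the number of weights per example.

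## 1 Summary

Consider architectures indexed by $p$, each trained by least squares on $N$ examples. Let $ISE_N(p)$ be the integrated squared error of the trained network, and let $IMSE_N(p)$ be its average over training sets. Plutowski, Sakata and White [1] gave conditions under which, for fixed $p$, cross-validation converges to $IMSE_N(p)$ plus the noise variance.

When network size may grow with $N$, every reasonable candidate has IMSE near zero, and convergence of differences no longer separates the candidates. One needs the property that Li [2] established for linear estimators:

$$\frac{ISE_N(\hat p_N)}{\min_p IMSE_N(p)}\to1. \tag{1}$$

Here $\hat p_N$ is the cross-validated choice, and both numerator and denominator refer to training on all $N$ examples.

For networks, deleting a few examples can move the least-squares fit to an unrelated minimum. The networks that were validated may therefore differ greatly from the one finally used. We show that their *errors* are nevertheless related. Each architecture has a nonrandom, nonincreasing curve $\rho_p$ such that, up to a small remainder and with high probability,

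$$(1-\delta)\,\rho_p((1+\delta)N)\le ISE_N(p)\le(1+\delta)\,\rho_p((1-\delta)N).$$

This is Theorem 1. It implies that retraining on more data does not increase the error, to first order. Moreover, a monotone curve can fall steeply at only a few sample sizes. At the others, the realized error, the conditional IMSE, the IMSE and the centered cross-validation measure all agree to first order.

These facts give (1) with probability one at almost every sample size (Theorem 3). We verify the hypotheses for deep ReLU networks with up to $N^\theta$ weights, where $\theta$ can be arbitrarily close to one (Theorem 4). A second version, with a small penalty, allows every bounded target and places no a priori bound on size.

The results concern approximate global minimizers of the training criterion. They cover hold-out, $V$-fold and repeated splitting, but not delete-one cross-validation.

## 2 Definitions

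### 2.1 Learning Task

The examples $Z_i=(X_i,Y_i)$ are independent copies of $(X,Y)$, where $Y$ is a scalar. Put $g(X)=E(Y|X)$, $\varepsilon=Y-g(X)$ and $\sigma^2(X)=E(\varepsilon^2|X)$.

**Assumption 1** *For a constant $B$, $|g|\le B$ and $E[\exp(\varepsilon^2/B^2)\,|\,X]\le2$.*

The noise may be heteroskedastic, and $\sigma^2(X)\le B^2$. The error of a function $f$ is

$$R(f)=E\left[(f(X)-g(X))^2\right].$$

We write $C$ and $c$ for positive constants that depend only on $B$ and may change from line to line. In Section 8 and its proofs they may also depend on the quantities fixed there.

### 2.2 Network Model

Architecture $p\in\{1,2,\ldots\}$ is identified with the set $\mathcal F_p$ of functions it computes. This set need not contain $g$. Let $H_p(u)$ be the logarithm of the least number of sets of diameter at most $u$, in the supremum norm, that cover $\mathcal F_p$.

**Assumption 2** *Each $\mathcal F_p$ is a nonempty set of measurable functions bounded by $B$. It is compact in the supremum norm, and $\int_0^1\sqrt{H_p(u)}\,du<\infty$.*

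Our remainders are expressed through

$$A_N(p)=\inf_{0<\gamma,\eta\le1}\left\{1+H_p(\eta)+\sqrt\eta\,H_p(\gamma)+\sqrt N\int_0^\gamma\sqrt{1+H_p(u)}\,du\right\} \tag{2}$$

and

$$\Delta_N(p,\delta)=\frac{A_N(p)}{\delta^3N}.$$

Note that $A_N$ is nondecreasing in $N$ and $A_N/\sqrt N$ is nonincreasing.

The entropy at the fine scale $\gamma$ essentially counts weights, and it enters the usual error bounds in full. In (2) it is multiplied by the small factor $\sqrt\eta$. For the networks of Section 8, with $p$ weights, this gives $A_N(p)\le Cp^{1-\alpha}\log^2(2Np)$ for some $\alpha>0$.

### 2.3 Least-Squares Estimator

We allow a lower semicontinuous regularizer $\Omega_p:\mathcal F_p\to[0,\infty)$. Plain least squares has $\Omega_p=0$. For weight decay, $\Omega_p(f)$ is a multiple of the least squared norm of a weight vector that computes $f$.

The trained network $\hat f_N^p$ is any measurable function of the training set that minimizes

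$$\sum_{i=1}^N(Y_i-f(X_i))^2+\sqrt N\,\Omega_p(f)$$

over $\mathcal F_p$ to within $A_N(p)$. The choice among such functions is arbitrary.

## 3 Integrated Mean Squared Error

### 3.1 Unconditional and Conditional IMSE

Let $ISE_N(p)=R(\hat f_N^p)$. The two criteria studied in [1] are

$$IMSE_N(p)=E[ISE_N(p)],\qquad IMSE_N(x^N;p)=E[ISE_N(p)\,|\,X^N=x^N].$$

### 3.2 IMSE under White Noise

Let $W$ be the centered Gaussian process on $\mathcal F_p$ with

$$E[W(f)W(f')]=4E\left[\sigma^2(X)\,(f-g)(X)\,(f'-g)(X)\right].$$

By Assumption 2 and Dudley's theorem we may take $W$ continuous. The function

$$\Psi_p(t)=E\max_{f\in\mathcal F_p}\{W(f)-\Omega_p(f)-tR(f)\}$$

is convex. For real $n>0$ define, using the right derivative,

$$\rho_p(n)=-\Psi_p'(\sqrt n).$$

Thus $\rho_p$ is nonincreasing, whatever the shape of $\mathcal F_p$.

Differentiating the maximum shows that $\rho_p(n)$ is the expectation of the smallest value of $R$ among the maximizers at $t=\sqrt n$. It is therefore the IMSE of least squares when $g$ is observed in Gaussian white noise of level $\sigma(x)/\sqrt n$. In particular,

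$$b(p)\le\rho_p(n)\le4B^2,\qquad\text{where } b(p)=\min_{\mathcal F_p}R.$$

## 4 Cross-Validation

Optimality in the sense of (1) is known for linear estimators [2, 3], and related results hold for $V$-fold methods in linear models [4]; see [5] for a survey. For networks, White [6] proved that cross-validated choice of complexity is consistent. Oracle inequalities with leading constant near one hold for arbitrary estimators [7, 8]; see also [9] on sample splitting for networks. These inequalities compare fits made on the *reduced* training sets. Passing to the retrained fit and to the full-sample oracle has required further hypotheses, such as stability [10].

Concentration of the least-squares error was proved by Chatterjee [11] for convex classes. Van de Geer and Wainwright [12] treat general losses under a second-order margin condition, which they verify through exact or approximate convexity; see also [13, 14]. Learning curves in general can rise [15] and can drop abruptly [16]. Whether cross-validation estimates the realized or the average error is studied, mainly for linear models, in [17]. We know of no earlier proof of (1) for networks with trained hidden units.

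Several ideas in our proofs are borrowed. Replacing summands by Gaussian ones inside a smoothed maximum is the method of [18, 19]. Recovering a property of an optimizer from a perturbed optimal value is standard in statistical mechanics, and Montanari and Saeed [20] use it to prove Gaussian universality of test error in high-dimensional feature models. Absorbing fluctuations into a multiple of squared error follows [21]. The new step is a comparison at two scales (Lemma 1), whose error is small enough to survive differentiation.

### 4.1 Cross-Validatory Estimation of Error

For $0<\delta\le1/2$, a *$\delta$-scheme* is a nonrandom list $I_1,\ldots,I_V$ of subsets of $\{1,\ldots,N\}$ with

$$\delta N/3\le|I_v|\le2\delta N/3.$$

The number of subsets is unrestricted, and a single subset gives hold-out validation. For large $N/V$, ordinary $V$-fold cross-validation is a $\delta$-scheme with $\delta=2/V$.

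Let $\hat f^p_{-v}$ be trained as in Section 2.3 on the $N-|I_v|$ examples outside $I_v$. Define

$$CV_N(p)=\frac1V\sum_{v=1}^V\frac1{|I_v|}\sum_{i\in I_v}\left(Y_i-\hat f^p_{-v}(X_i)\right)^2,\qquad \hat\sigma_N^2=\frac1V\sum_{v=1}^V\frac1{|I_v|}\sum_{i\in I_v}\varepsilon_i^2.$$

The term $\hat\sigma^2_N$ is unobserved, but it is the same for all architectures and does not affect the choice among them.

## 5 The Learning Curve of Least Squares

Fix $p$ and $N$, and put

$$U_i(f)=R(f)-(Y_i-f(X_i))^2+\varepsilon_i^2,\qquad G=\sum_{i=1}^NU_i,\qquad P_\tau=\sqrt N\,\Omega_p+\tau NR.$$

Each $U_i(f)$ has mean zero, and training amounts to maximizing $G-P_1$. We compare

$$S(\tau)=\max_{\mathcal F_p}(G-P_\tau)\qquad\text{with}\qquad\Phi(\tau)=E\max_{\mathcal F_p}(\sqrt N\,W-P_\tau)=\sqrt N\,\Psi_p(\tau\sqrt N).$$

**Lemma 1** *Let Assumptions 1 and 2 hold. For real $\tau$, $0<\kappa\le1$ and $x\ge1$, with probability at least $1-4e^{-x}$,*

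$$\Phi(\tau+2\kappa)-\frac{CxA_N(p)}{\kappa}\le S(\tau)\le\Phi(\tau-\kappa)+\frac{CxA_N(p)}{\kappa}.$$

The slopes of $S$ near $\tau=1$ determine the error of the trained network. To state the result, define the interval

$$J_N(p,\delta)=\big[(1-\delta)\rho_p((1+\delta)N),\ (1+\delta)\rho_p((1-\delta)N)\big].$$

**Theorem 1 (Learning Curve)** *Let Assumptions 1 and 2 hold, and let $0<\delta\le1/2$. If $T$ is any of $ISE_N(p)$, $IMSE_N(X^N;p)$ and $IMSE_N(p)$, then*

$$E\exp\left\{\frac{c\,\mathrm{dist}(T,J_N(p,\delta))}{\Delta_N(p,\delta)}\right\}\le2.$$

Suppose that $N'\ge(1+4\delta)N$. Then $(1-\delta)N'\ge(1+\delta)N$, and the theorem gives

$$IMSE_{N'}(p)\le(1+4\delta)\,IMSE_N(p)+C\Delta_N(p,\delta).$$

Thus the learning curve is monotone to first order.

A remainder of smaller order than $p/N$ cannot follow from counting parameters alone. Take $X$ uniform on $[0,1]$, $g=0$ and $|\varepsilon|<1/2$. Divide $[0,1]$ into $2N$ equal cells, and fit indicators of unions of at most $p\le N$ cells. Any such union of empty cells is a least-squares fit. Depending on the treatment of ties, the error can be $0$ or $p/(2N)$. The term $H_p(\eta)$ in (2) accounts for this possibility.

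## 6 Relative Accuracy of Cross-Validation

Cross-validation follows the same curve, read slightly to the left of $N$. Define

$$J'_N(p,\delta)=\big[(1-\delta)\rho_p((1-\delta/6)N),\ (1+\delta)\rho_p((1-\delta)N)\big]\subset J_N(p,\delta).$$

**Theorem 2 (Concentration of $CV_N$)** *Let Assumptions 1 and 2 hold. For every $\delta$-scheme,*

$$E\exp\left\{\frac{c\,\mathrm{dist}(CV_N(p)-\hat\sigma_N^2,\ J'_N(p,\delta))}{\Delta_N(p,\delta)}\right\}\le2.$$

It remains to ask when these intervals are short. Call architecture $p$ *convex* if $\mathcal F_p$ and $\Omega_p$ are convex.

**Lemma 2**

1. *Let $\phi$ be positive and nonincreasing, let $1\le h<K$ be integers, and let $u>0$. The number of integers $N\in[K,2K)$ with $\phi(N-h)>e^u\phi(N+h)$ is at most*
$$\frac{2h}{u}\log\frac{\phi(K-h)}{\phi(2K+h)}.$$
2. *Under Assumptions 1 and 2, if architecture $p$ is convex, then $n\rho_p(n)$ is nondecreasing.*

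**Proposition 1 (Agreement of the Error Measures)** *Let Assumptions 1 and 2 hold. Fix $p$, $0<\delta\le1/6$ and an integer $K\ge1/\delta$. The following holds for all but a fraction $C\sqrt\delta\log K$ of the integers $N\in[K,2K)$, and for all of them if the architecture is convex.*

*For every $\delta$-scheme and $x\ge1$, with probability at least $1-6e^{-x}$, each of $ISE_N(p)$, $IMSE_N(X^N;p)$ and $CV_N(p)-\hat\sigma_N^2$ differs from $IMSE_N(p)$ by at most*

$$C\sqrt\delta\;IMSE_N(p)+Cx\,\Delta_N(p,\delta).$$

## 7 Strong Optimality of Cross-Validated Choice

For each large $N$ fix a $\delta_N$-scheme, with $\delta_N\to0$. Let $\hat p_N$ be the smallest minimizer of

$$CV_N(p)+\mathrm{pen}_N(p).$$

Here $\mathrm{pen}_N(p)\in[0,\infty]$ is nonrandom, nonincreasing in $N$, finite for some $p$, and tends to infinity with $p$. Ordinary cross-validation over a growing finite list is the case in which $\mathrm{pen}_N$ is zero on the list and infinite off it.

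The next condition says that the remainder is negligible. It plays the role of the lower bounds on risk assumed in [2].

**Assumption 3** *As $N\to\infty$,*

$$\sup_p\frac{\Delta_N(p,\delta_N)\log(Np)}{IMSE_{2N}(p)+\mathrm{pen}_N(p)}\to0.$$

A set $\mathcal E$ of integers has *density zero* if $|\mathcal E\cap[1,N]|=o(N)$. It has *logarithmic density zero* if $\sum_{n\in\mathcal E,\,n\le N}1/n=o(\log N)$.

**Theorem 3 (Optimality w.p. 1)** *Let Assumptions 1 through 3 hold. There is a nonrandom set $\mathcal E$ of logarithmic density zero such that, with probability one,*

$$\frac{ISE_N(\hat p_N)+\mathrm{pen}_N(\hat p_N)}{\min_p\{IMSE_N(p)+\mathrm{pen}_N(p)\}}\to1\qquad\text{as }N\to\infty,\ N\notin\mathcal E. \tag{3}$$

*In addition:*

1. *In (3), $ISE_N(\hat p_N)$ may be replaced by $IMSE_N(\hat p_N)$ or by $CV_N(\hat p_N)-\hat\sigma_N^2$. In the denominator, $IMSE_N(p)$ may be replaced by $ISE_N(p)$.*
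2. *If $\delta_N\log N\to0$, then $\mathcal E$ can be taken to have density zero. If all architectures are convex, it can be taken empty.*
3. *If $IMSE_N$ in the denominator is replaced by $IMSE_{\lfloor(1-2\delta_N)N\rfloor}$, the upper limit of the ratio over all $N$ is at most one, almost surely.*

An exceptional sample size occurs when a learning curve drops between the size of the reduced training sets and $N$. This can happen infinitely often.

**Proposition 2 (Exceptional Sizes Exist)** *Let $\delta_N\to0$ with $\delta_N\ge(\log N)^{-k}$ for some $k$. There are a distribution and a sequence of architectures satisfying Assumptions 1 through 3, with $\mathrm{pen}_N\in\{0,\infty\}$, for which the ratio in (3) tends almost surely to $4$ along $N=2^{10j}$.*

## 8 Strong Optimality for Feedforward Networks

A network is a directed acyclic graph. Each hidden unit applies a fixed Lipschitz function $\psi$ to an affine combination of its parents, and the output unit is affine. Biases count as weights. The depth is the largest number of hidden units on a path. Fix $D\ge1$ and $0<a<1$.

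**Assumption 4** *The inputs lie in $[0,1]^r$, and $\Omega_p=0$. The set $\mathcal F_p$ consists of the functions that*

1. *are computed by a network of depth at most $D\log_2(2p)$ having at most $p$ weights, each in $[-p,p]$; and*
2. *are bounded by $B$ and have Lipschitz constant at most $p^{(1-a)/r}$.*

**Proposition 3 (Size of the Remainder)** *Assumption 4 implies Assumption 2, and*

$$A_N(p)\le Cp^{1-\alpha}\log^2(2Np),\qquad\alpha=\frac a{2r+1}.$$

To dispense with a penalty we also need a lower bound on IMSE, which we derive from the following condition.

**Assumption 5** *The activation is $\psi(t)=\max(t,0)$. The input has a density bounded away from zero on $[0,1]^r$, $\sigma^2(x)$ is bounded away from zero, and $\sup|g|<B$. The approximation error $b(p)$ is positive for all $p$, and $\log\{b(p)/b(2p)\}=o(\log p)$.*

The last requirement holds whenever $b(p)=p^{-\beta+o(1)}$ for some $\beta\ge0$. The exponent need not be known.

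**Theorem 4 (Optimal Choice of Network Size)** *Let Assumptions 1 and 4 hold. Use $V_N$-fold cross-validation, where $V_N\to\infty$ and $V_N\le(\log N)^k$ for some $k$. Each statement below holds almost surely as $N\to\infty$ outside a nonrandom set of logarithmic density zero. The set can be taken to have density zero if $V_N/\log N\to\infty$.*

1. *Let $\hat p_N$ minimize $CV_N(p)+p/(N\log N)$ over all $p\ge1$. Then, for a constant $k'$,*
$$ISE_N(\hat p_N)\le(1+o(1))\min_{p\ge1}\left\{IMSE_N(p)+\frac p{N\log N}\right\}+\frac{(\log N)^{k'}}N.$$
2. *Let Assumption 5 also hold, and let $0<\theta<r/(r+2a)$. Let $\hat p_N$ minimize $CV_N(p)$ over $p\le N^\theta$. Then*
$$\frac{ISE_N(\hat p_N)}{\min_{p\le N^\theta}IMSE_N(p)}\to1,$$
*and the replacements in part 1 of Theorem 3 are allowed.*

The first part holds for every bounded target and every input distribution on the cube. Its penalty is of smaller order than the variance $\sigma^2p/N$ of a linear model with $p$ coefficients. In the second part, $\theta$ can be brought arbitrarily close to one by taking $a$ small.

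## 9 Conclusion

For a broad family of networks, the usual practice of cross-validating and then retraining attains the best IMSE with constant one, at almost every sample size. The argument never requires the retrained network to be close to the validated ones. It requires only that their errors lie near one monotone curve. The same fact shows that, at these sample sizes, minimizing realized error and minimizing IMSE are asymptotically the same goal.

The results have three limitations. Training must come close to the global minimum. The validation sets must be large enough for Assumption 3, which excludes deleting a single example. Finally, the exponent $\alpha$ decreases with the input dimension, so Theorem 4 should not be read as a numerical guarantee for small samples.

## Mathematical Appendix

We drop $p$ from the notation when it is fixed. Two published inequalities are used.

*Chaining* [22, Theorem 2.2.4]. Write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. If a continuous process $\zeta$ on $\mathcal F$ satisfies $\|\zeta(f)-\zeta(f')\|_{\psi_2}\le L\|f-f'\|_\infty$, then

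$$\Big\|\sup_{\|f-f'\|_\infty\le\gamma}|\zeta(f)-\zeta(f')|\Big\|_{\psi_2}\le CL\int_0^\gamma\sqrt{1+H(u)}\,du. \tag{4}$$

*Gaussian infimum convolution* [23]. For a standard Gaussian vector $\xi$ and a Lipschitz function $F$,

$$E\exp\inf_y\{F(y)+|\xi-y|^2/2\}\le\exp EF(\xi).$$

Take $F$ to be a maximum of affine functions. It follows that, for any finite centered Gaussian vector $(\zeta_f)$ and constants $a_f$,

$$E\exp\max_f\{\zeta_f+a_f-\tfrac12\mathrm{Var}\,\zeta_f\}\le\exp E\max_f\{\zeta_f+a_f\}. \tag{5}$$

The case $a_f=0$ is due to Vitale [24].

**Proof of Lemma 1** Choose $\gamma,\eta$ for which the expression in braces in (2) is at most $2A_N$. Set

$$\lambda=c_0\kappa,\qquad\beta=\lambda/\sqrt\eta,$$

where $c_0\le\min\{1,1/(2B^2)\}$ is a small constant. Then $\beta\eta\le1$ and $\beta\eta^2+\beta^2\eta\le2c_0\kappa$. The constants $C$ in Step 1 do not depend on $c_0$.

*Step 1: one example.* Let $\mathcal T\subset\mathcal F$ be finite with diameter at most $\eta$, and let $\pi$ be a probability vector on $\mathcal T$. Write $\langle u\rangle$ and $\mathrm{Var}_\pi(u)$ for the mean and variance of a vector $u$ under $\pi$. Put $\Lambda_\pi(u)=\beta^{-1}\log\langle e^{\beta u}\rangle$. We claim that, for $s=\pm1$ and $U=U_1$,

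$$E\exp\big\{s\lambda\,[\Lambda_\pi(U-s\kappa R)-E\Lambda_\pi(W)]\big\}\le1. \tag{6}$$

Let $f_0$ minimize $R$ on $\mathcal T$, and put $h_f=f-g$ and $d_f=f-f_0$. Since $U(f)=R(f)-h_f(X)^2+2\varepsilon h_f(X)$, we can write

$$U(f)-s\kappa R(f)=v_*+v_f,\qquad v_*=U(f_0)-s\kappa R(f_0),\qquad v_f=2\varepsilon d_f(X)+q_f(X),$$

where

$$q_f=(1-s\kappa)\,E[d_f(h_f+h_{f_0})]-d_f(h_f+h_{f_0}).$$

We have $|d_f|\le\eta$. By the choice of $f_0$, both $Ed_f^2$ and $E(h_f+h_{f_0})^2$ are at most $4R(f)$. Hence $|q_f|\le C\eta$ and $Eq_f^2\le C\eta^2R(f)$. With $m_f=2|d_f|+|q_f|$, it follows that

$$|v_f|\le(1+|\varepsilon|)\,m_f(X),\qquad m_f\le C\eta,\qquad Em_f^2\le CR(f). \tag{7}$$

The Gaussian vector $w_f=W(f)-W(f_0)$ has the same covariance as $2\varepsilon d_f(X)$. In particular $Ew_f^2\le C\min\{\eta^2,R(f)\}$.

The third derivative of $t\mapsto\log\langle e^{tu}\rangle$ is a third central moment under the tilted measure. Its absolute value is at most

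$$\frac{8\langle|u|^3e^{tu}\rangle}{\langle e^{tu}\rangle}\le8\langle|u|^3e^{tu}\rangle\langle e^{-tu}\rangle.$$

Taylor's theorem therefore gives

$$\Big|\Lambda_\pi(u)-\langle u\rangle-\frac\beta2\mathrm{Var}_\pi(u)\Big|\le2\beta^2\sum_{f,f'}\pi_f\pi_{f'}|u_f|^3e^{\beta|u_f-u_{f'}|}.$$

For $u=v$ the right side has expectation at most $C\beta^2\eta\langle R\rangle$, by (7), Assumption 1 and $\beta\eta\le1$. The same bound holds for $u=w$, by the Cauchy-Schwarz inequality and Gaussian moment bounds. Because $E(\varepsilon|X)=0$,

$$E\,\mathrm{Var}_\pi(v)-E\,\mathrm{Var}_\pi(w)=E\,\mathrm{Var}_\pi(q(X))\in[0,\ C\eta^2\langle R\rangle].$$

Let $Q=v_*+\Lambda_\pi(v)-E\Lambda_\pi(w)$, which is the quantity in square brackets in (6). Since $E[v_*+\langle v\rangle]=-s\kappa\langle R\rangle$, we obtain

$$sEQ\le-\kappa\langle R\rangle+C(\beta\eta^2+\beta^2\eta)\langle R\rangle\le-(1-Cc_0)\kappa\langle R\rangle.$$

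Next we bound the second moment. Clearly $|\Lambda_\pi(u)|\le\max_f|u_f|$. Also $|\Lambda_\pi(u)|\le\langle|u|e^{\beta|u|}\rangle$, by Jensen's inequality and $\log y\le y-1$. Using (7) and $R(f_0)\le\langle R\rangle$, these give

$$|Q|\le C(1+|\varepsilon|),\qquad|Q|\le Ce^{C|\varepsilon|}\left(|h_{f_0}(X)|+\langle m(X)\rangle+\langle R\rangle^{1/2}\right).$$

Conditioning on $X$ shows that $E[Q^2e^{|Q|}]\le C\langle R\rangle$. Consequently

$$Ee^{s\lambda Q}\le1+s\lambda EQ+\lambda^2E[Q^2e^{|Q|}]\le1-(1-Cc_0)\lambda\kappa\langle R\rangle.$$

This proves (6) when $c_0$ is small enough.

*Step 2: one set of small diameter.* Write $S^{\mathcal T}$ and $\Phi^{\mathcal T}$ for $S$ and $\Phi$ with the maximum restricted to $\mathcal T$. For $\mathcal T$ as in Step 1 we claim that

$$E\exp\big\{s\lambda\,[S^{\mathcal T}(\tau)-\Phi^{\mathcal T}(\tau-s\kappa)]\big\}\le|\mathcal T|^{\sqrt\eta}. \tag{8}$$

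Let $L(u)=\beta^{-1}\log\sum_{f\in\mathcal T}e^{\beta u_f}$, so that $0\le L(u)-\max_fu_f\le\beta^{-1}\log|\mathcal T|$. Take independent copies $W_1,\ldots,W_N$ of $W$, independent of the data, and let $E_W$ denote expectation over them. Define

$$M_j=E_W\,L\Big(\sum_{i\le j}(U_i-s\kappa R)+\sum_{i>j}W_i-P_{\tau-s\kappa}\Big),\qquad0\le j\le N.$$

For given $j\ge1$, let $\pi$ be proportional to

$$\exp\Big\{\beta\Big(\sum_{i<j}(U_i-s\kappa R)+\sum_{i>j}W_i-P_{\tau-s\kappa}\Big)\Big\}.$$

This vector is independent of $Z_j$ and $W_j$. The increment $M_j-M_{j-1}$ is the average over $W_{j+1},\ldots,W_N$ of

$$\Lambda_\pi(U_j-s\kappa R)-E_{W_j}\Lambda_\pi(W_j).$$

Jensen's inequality and (6) give

$$E[e^{s\lambda(M_j-M_{j-1})}\,|\,Z_1,\ldots,Z_{j-1}]\le1.$$

Hence $Ee^{s\lambda(M_N-M_0)}\le1$. Both $M_N-S^{\mathcal T}(\tau)$ and $M_0-\Phi^{\mathcal T}(\tau-s\kappa)$ lie in $[0,\beta^{-1}\log|\mathcal T|]$. As $\lambda/\beta=\sqrt\eta$, (8) follows.

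*Step 3: the whole class.* Cover $\mathcal F$ by $e^{H(\gamma)}$ compact subsets of diameter at most $\gamma$. From each choose a minimizer of $P_\tau$ and a minimizer of $P_{\tau+2\kappa}$. Call the resulting finite set $\mathcal N$. Let $\omega$ and $\omega'$ be the suprema in (4) for $G$ and $\sqrt N\,W$ respectively. Then

$$S(\tau)\le S^{\mathcal N}(\tau)+\omega,\qquad\Phi(\tau+2\kappa)\le\Phi^{\mathcal N}(\tau+2\kappa)+E\omega'.$$

The variables $U_i(f)-U_i(f')$ are independent, centered, and bounded in absolute value by $C(1+|\varepsilon_i|)\|f-f'\|_\infty$. So (4) applies to both processes with constant $C\sqrt N$. It gives $E\omega'\le CA_N$ and $P(\omega>CxA_N)\le2e^{-x}$.

Partition $\mathcal N$ into at most $e^{H(\eta)}$ nonempty sets $\mathcal T_l$ of diameter at most $\eta$. Summing (8) with $s=1$ gives

$$E\exp\{\lambda[S^{\mathcal N}(\tau)-\Phi(\tau-\kappa)]\}\le e^{H(\eta)}|\mathcal N|^{\sqrt\eta}\le e^{2A_N}.$$

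Markov's inequality now yields the upper bound of the lemma, with failure probability at most $3e^{-x}$.

For the lower bound, note that

$$\tfrac12\mathrm{Var}(\lambda\sqrt N\,W(f))\le2B^2\lambda^2NR(f)\le\lambda\kappa NR(f).$$

By (5),

$$E\exp\Big\{\lambda\max_{\mathcal T_l}(\sqrt N\,W-P_{\tau+2\kappa})\Big\}\le\exp\{\lambda\Phi^{\mathcal T_l}(\tau+\kappa)\}.$$

Sum over $l$ and apply Jensen's inequality. For some nonrandom $l$,

$$\Phi^{\mathcal N}(\tau+2\kappa)\le\Phi^{\mathcal T_l}(\tau+\kappa)+H(\eta)/\lambda.$$

For this $l$, (8) with $s=-1$ shows that, with probability at least $1-e^{-x}$,

$$S(\tau)\ge S^{\mathcal T_l}(\tau)\ge\Phi^{\mathcal T_l}(\tau+\kappa)-(2A_N+x)/\lambda.$$

Combining these inequalities proves the lower bound. $\square$

**Proof of Theorem 1** The right derivative of the convex function $\Phi$ at $\tau>0$ is $-N\rho(\tau^2N)$. Hence, for $0<\tau<\tau'$,

$$(\tau'-\tau)N\rho(\tau'^2N)\le\Phi(\tau)-\Phi(\tau')\le(\tau'-\tau)N\rho(\tau^2N). \tag{9}$$

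The trained network satisfies $(G-P_1)(\hat f_N)\ge S(1)-A_N$. Thus, for every $\tau$,

$$S(\tau)\ge S(1)-A_N+(1-\tau)N\,ISE_N.$$

Put $t=\delta/3$ and $\kappa=\delta^2/9$, and apply Lemma 1 at $\tau=1-t$, $1$ and $1+t$. With probability at least $1-12e^{-x}$,

$$\begin{aligned}
tN\,ISE_N&\le S(1-t)-S(1)+A_N\le\Phi(1-t-\kappa)-\Phi(1+2\kappa)+CxA_N/\kappa,\\
tN\,ISE_N&\ge S(1)-S(1+t)-A_N\ge\Phi(1+2\kappa)-\Phi(1+t-\kappa)-CxA_N/\kappa.
\end{aligned}$$

Now $t\pm3\kappa=(1\pm\delta)t$, while $(1-t-\kappa)^2\ge1-\delta$ and $(1+t-\kappa)^2\le1+\delta$. Applying (9) and dividing by $tN$, we find

$$P\{\mathrm{dist}(ISE_N,J_N)>Cx\Delta_N\}\le12e^{-x},\qquad x\ge1.$$

Integrating this tail proves the theorem for $ISE_N$. Distance to an interval is convex, so the other two cases follow from Jensen's inequality, applied conditionally on $X^N$ and unconditionally. $\square$

**Proof of Theorem 2** By Jensen's inequality it suffices to treat one validation set $I$. Let $m=N-|I|$ and $\nu=\delta/6$, and let $\hat f$ be trained outside $I$. Then

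$$(1+\nu)m\le(1-\delta/6)N,\qquad(1-\nu)m\ge(1-\delta)N,\qquad\Delta_m(p,\nu)\le C\Delta_N(p,\delta).$$

By Theorem 1, with probability at least $1-2e^{-x}$, the error $R(\hat f)$ is within $Cx\Delta_N$ of

$$[(1-\nu)\rho((1-\delta/6)N),\ (1+\nu)\rho((1-\delta)N)].$$

For a single function $f$ and $\kappa=\nu$, (6) reads

$$E\exp\{c_0\nu(sU(f)-\nu R(f))\}\le1.$$

Condition on the training set and multiply these bounds over $i\in I$. With probability at least $1-2e^{-x}$,

$$\Big|\frac1{|I|}\sum_{i\in I}U_i(\hat f)\Big|\le\nu R(\hat f)+\frac x{c_0\nu|I|}\le\nu R(\hat f)+Cx\Delta_N.$$

The centered validation error equals $R(\hat f)-|I|^{-1}\sum_{i\in I}U_i(\hat f)$. Since $(1\pm\nu)^2\in[1-\delta,1+\delta]$, it is within $Cx\Delta_N$ of $J'_N$. Integration of the tail completes the proof. $\square$

**Proof of Lemma 2** For part 1, sum $\log\phi(N-h)-\log\phi(N+h)$ over $N\in[K,2K)$. Each nonnegative increment $\log\phi(n)-\log\phi(n+1)$ appears at most $2h$ times. The sum is therefore at most $2h\log\{\phi(K-h)/\phi(2K+h)\}$, and each $N$ being counted contributes more than $u$.

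For part 2, the continuous process $W$ is almost surely affine on $\mathcal F$, so $\Gamma=W-\Omega$ is concave. Let $0<t<t'$, and let $f$ and $f'$ maximize $\Gamma-tR$ and $\Gamma-t'R$ respectively. Put $u=f-g$ and $v=f'-g$, and use the inner product $(u,v)=E[u(X)v(X)]$. Optimality along the segment from $f$ to $f'$ gives

$$\Gamma(f')-\Gamma(f)\le2t\,(u,v-u),\qquad\Gamma(f)-\Gamma(f')\le2t'(v,u-v).$$

Adding these and using the Cauchy-Schwarz inequality,

$$0\le(\|u\|-\|v\|)(t'\|v\|-t\|u\|).$$

If $\|u\|>\|v\|$, this gives $t'\|v\|\ge t\|u\|$. Otherwise that inequality is immediate. Square it and take expectations. $\square$

**Proof of Proposition 1** Apply part 1 of Lemma 2 with $\phi=\rho+1/K$, $u=\sqrt\delta$ and $h=\lceil2\delta K\rceil\le3\delta K$. Outside the stated fraction of sample sizes,

$$\rho((1-\delta)N)\le e^{\sqrt\delta}\{\rho((1+\delta)N)+1/K\}.$$

The length of $J_N$ is then at most $C\sqrt\delta\,\rho((1+\delta)N)+C/K$. For a convex architecture this bound on the length holds at every $N$, by part 2 of the lemma.

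Theorem 1 gives $\rho((1+\delta)N)\le2\,IMSE_N+C\Delta_N$, and $1/K\le2\Delta_N$. Finally, by Theorems 1 and 2, all four error measures are within $Cx\Delta_N$ of $J_N$ with the stated probability. $\square$

**Proof of Theorem 3** Write $\delta=\delta_N$, and consider only those $p$ with finite penalty. Define $\ell_N\le m_N\le u_N$ by

$$\begin{aligned}
\ell_N(p)&=\rho_p((1+\delta)N)+\mathrm{pen}_N(p),\\
m_N(p)&=\rho_p((1-\delta/6)N)+\mathrm{pen}_N(p),\\
u_N(p)&=\rho_p((1-\delta)N)+\mathrm{pen}_N(p).
\end{aligned}$$

Theorem 1, at sample size $2N$ with parameter $1/4$, gives

$$IMSE_{2N}(p)+\mathrm{pen}_N(p)\le\tfrac54\ell_N(p)+C\Delta_N(p,\delta).$$

Assumption 3 therefore implies that, uniformly in $p$,

$$\Delta_N(p,\delta)\log(Np)=o(\ell_N(p)). \tag{10}$$

Apply Theorem 1 with parameter $\delta/6$, and Theorem 2. In each, the distance exceeds $C\Delta_N(p,\delta)\log(Np)$ with probability at most $2(Np)^{-2}$. These probabilities are summable over $N$ and $p$. By the Borel-Cantelli lemma and (10), almost surely and uniformly in $p$,

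$$(1-o(1))\,\ell_N(p)\le T_N(p)+\mathrm{pen}_N(p)\le(1+o(1))\,m_N(p), \tag{11}$$

$$(1-o(1))\,m_N(p)\le CV_N(p)-\hat\sigma_N^2+\mathrm{pen}_N(p)\le(1+o(1))\,u_N(p), \tag{12}$$

where $T_N$ is either $ISE_N$ or $IMSE_N$.

By (12) and the definition of $\hat p_N$,

$$m_N(\hat p_N)\le(1+o(1))\inf_pu_N(p).$$

Hence every numerator and denominator named in (3) and in part 1 lies between $(1-o(1))\inf\ell_N$ and $(1+o(1))\inf u_N$. It suffices to show that $\inf u_N/\inf\ell_N\to1$ outside a suitable set.

If all architectures are convex, Lemma 2 gives $u_N\le\frac{1+\delta}{1-\delta}\ell_N$, and no exception is needed.

In general, put $\phi(n)=\inf_p\{\rho_p(n)+\mathrm{pen}_n(p)\}$. For large $n$ this function is finite and nonincreasing, and (10) gives $\phi(n)\ge1/n$. Let $\bar\delta_j$ be the largest $\delta_N$ on the block $[2^j,2^{j+1})$, and set $h_j=\lceil2^{j+1}\bar\delta_j\rceil$. Validation sets are nonempty, so $2^j\bar\delta_j\ge1$ and $h_j\le3\cdot2^j\bar\delta_j$. On this block,

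$$\inf u_N\le\phi(N-h_j),\qquad\inf\ell_N\ge\phi(N+h_j).$$

Given $t_j\to0$, let $\mathcal E$ consist of those $N$ in each block with $\phi(N-h_j)>e^{t_j}\phi(N+h_j)$. Outside $\mathcal E$ the required ratio tends to one. By Lemma 2, for large $j$ the fraction of block $j$ lying in $\mathcal E$ is at most

$$6\bar\delta_jD_j/t_j,\qquad\text{where }D_j=\log\{\phi(2^{j-1})/\phi(2^{j+2})\}.$$

Starting from a fixed large index, telescoping gives $\sum_{j\le J}D_j=O(J)$.

With $t_j=\bar\delta_j^{1/2}$, the fractions up to block $J$ sum to $o(J)$, so $\mathcal E$ has logarithmic density zero. If $\delta_N\log N\to0$, take $t_j=(j\bar\delta_j)^{1/2}$ instead. Since $D_j=O(j)$, the fractions then tend to zero, and $\mathcal E$ has density zero.

For part 3, let $N'=\lfloor(1-2\delta)N\rfloor$. Then $(1+\delta)N'\le(1-\delta)N$. Theorem 1 and (10) give, uniformly in $p$,

$$IMSE_{N'}(p)+\mathrm{pen}_N(p)\ge(1-o(1))u_N(p).$$

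The numerator was bounded above by $(1+o(1))\inf u_N$ at every $N$, so the claim follows. $\square$

**Proof of Proposition 2** Take $X$ uniform on $[0,1]$, $g=0$ and $B=1$. Let $\varepsilon=\pm1/2$ with equal probabilities, independently of $X$. Then $\mathrm{Var}\,W(f)=R(f)$. For large $j$ put

$$N_j=2^{10j},\qquad q_j=N_j^{1/5},\qquad n_j=(1-\delta_{N_j}/12)N_j,\qquad w_j=\tfrac38\sqrt{q_j/n_j}.$$

At $N=N_j$ add two architectures to the list of candidates, both without regularizer:

$$\mathcal G_j=\{w_j\}\cup\Big\{3w_j\sum_{i=1}^{q_j}\theta_i\sqrt2\cos(2\pi ix):\ \sum_i\theta_i^2=1\Big\},\qquad\mathcal G_j'=\{2w_j\}.$$

Here $w_j$ and $2w_j$ denote constant functions. Number the architectures in order of appearance.

The set $\mathcal G_j$ has diameter at most $CN_j^{-3/10}$ and entropy at most $Cq_j\log(2/u)$ for $u\le1$. In (2) take $\eta$ equal to its diameter and $\gamma=1/N$. For $N\ge N_j$ this gives $A_N\le CN_j^{1/20}\log N$. The singleton $\mathcal G_j'$ has $A_N=1$. Every function in either set has $R\ge w_j^2\ge cN_j^{-4/5}$. The ratio in Assumption 3 is thus at most $N^{-3/20}$ times a power of $\log N$, so that assumption holds.

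Let $\zeta_0$ be standard normal, and let $\zeta$ be an independent standard normal vector of dimension $q_j$. Comparing the maxima over the two parts of $\mathcal G_j$ shows that its curve is

$$\rho(n)=w_j^2+8w_j^2\,P\left\{3|\zeta|-\zeta_0>3\sqrt{q_jn/n_j}\right\}.$$

Take $N=N_j$ and $\delta=\delta_N$. Since $|\zeta|=\sqrt{q_j}+O_P(1)$ and $\delta\sqrt{q_j}\to\infty$,

$$\rho((1-\delta/6)N)\sim9w_j^2,\qquad\rho((1-\delta/24)N)\sim w_j^2.$$

Theorem 1 with parameter $\delta/24$ shows that $\mathcal G_j$ has $IMSE_N\sim w_j^2$. By (12), its centered cross-validation measure is almost surely asymptotic to $9w_j^2$, while that of $\mathcal G_j'$ is asymptotic to $4w_j^2$. All earlier candidates have $R\ge100w_j^2$. So $\mathcal G_j'$ is eventually chosen, and the ratio tends to $4$. $\square$

**Proof of Proposition 3** There are at most $(2p)^{Cp}$ graphs with at most $p$ weights. For each, induction on depth bounds all unit outputs by $(2p)^{C\log(2p)}$. The same induction shows that the map from weights to functions is Lipschitz, in supremum norms, with a constant of this form. The constraints in part 2 of Assumption 4 are closed and admit the zero function. Hence $\mathcal F_p$ is nonempty and compact, and a grid on the weights gives

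$$H_p(u)\le Cp\{\log^2(2p)+\log(1/u)\},\qquad0<u\le1. \tag{13}$$

For $L\ge1$ and $u\le1$, the $L$-Lipschitz functions on $[0,1]^r$ that are bounded by $B$ have entropy at most $C(L/u)^r$ [25]. Thus also

$$H_p(u)\le Cp^{1-a}u^{-r}.$$

In (2) take $\eta=p^{-2\alpha}$ and $\gamma=1/(Np)$. The second bound gives $H_p(\eta)\le Cp^{1-\alpha}$. By (13), $\sqrt\eta\,H_p(\gamma)\le Cp^{1-\alpha}\log^2(2Np)$, and the integral term is at most $C$. $\square$

**Proof of Theorem 4** We verify Assumption 3 with $\delta_N=2/V_N$ and apply Theorem 3. Proposition 3 gives

$$N\Delta_N(p,\delta_N)\log(Np)\le Cp^{1-\alpha/2}(\log N)^{3k+3}. \tag{14}$$

*Part 1.* If $p^{\alpha/2}\ge(\log N)^{3k+5}$, the right side of (14) is at most $Cp/\log^2N$. Otherwise it is bounded by a fixed power of $\log N$. Hence, for a large constant $k''$, Assumption 3 holds with

$$\mathrm{pen}_N(p)=\frac p{N\log N}+\frac{(\log N)^{k''}}N.$$

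This penalty is nonincreasing for large $N$, and its second term does not affect $\hat p_N$. Theorem 3 gives the claim with $k'=k''+1$.

*Part 2.* Let the penalty be zero for $p\le N^\theta$ and infinite otherwise. Put $n=3N$. Theorem 1 gives

$$IMSE_{2N}(p)\ge\tfrac12\rho_p(n)-CA_N(p)/N.$$

It is therefore enough to show that the right side of (14) is $o(n\rho_p(n))$, uniformly over $p\le N^\theta$.

The classes are nested, so $b$ is nonincreasing. Assumption 5 gives $b(p)\ge\exp\{-o(\log^2p)\}$. For $p\le e^{\sqrt{\log N}}$ we thus have $n\rho_p(n)\ge nb(p)\ge N^{1-o(1)}$, while the right side of (14) is $N^{o(1)}$.

For $e^{\sqrt{\log N}}<p\le N^\theta$ we will prove that, when $N$ is large,

$$n\rho_p(n)\ge p^{1-\alpha/4}. \tag{15}$$

This suffices, because in this range $p^{\alpha/4}$ grows faster than every power of $\log N$.

We first construct a subset of $\mathcal F_p$ that can fit noise. Let $q=\lfloor p/4\rfloor$. Take a best approximation to $g$ in $\mathcal F_q$, and clip its output at $\pm\sup|g|$ using two ReLU units. The resulting function $f^\circ$ has $R(f^\circ)\le b(q)$. It needs at most $2q+3$ weights and one more hidden layer, and its Lipschitz constant is at most $q^{(1-a)/r}$.

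Let $m$ be the largest integer with $(6r+2)m^r\le p/4$. Then $M=m^r$ is of order $p$. Divide the cube into $M$ equal subcubes with centers $z_j$, and put

$$\varphi_j(x)=\max\{1-2m\|x-z_j\|_1,\ 0\}.$$

These functions are nonzero on disjoint sets. Each needs two hidden layers and $6r+2$ weights, including its output weight. By Assumption 5, $E[\sigma^2(X)\varphi_j(X)^2]\ge c/M$.

For a small constant $c_1$, let $t=c_1\sqrt{M/n}$, and define

$$f_s=f^\circ+t\sum_{j=1}^Ms_j\varphi_j,\qquad s\in\{-1,1\}^M.$$

The added term has supremum norm $t=o(1)$. Its Lipschitz constant is at most $Cp^{1/r}\sqrt{p/n}$, which is $o(p^{(1-a)/r})$ because $\theta<r/(r+2a)$. The limits on depth and on the number and size of the weights are also met. Hence every $f_s$ lies in $\mathcal F_p$ for large $N$.

Let $\Phi$ now refer to sample size $n$. We have $R(f_s)\le2b(q)+2t^2$. The variables $W(f_s)$ are jointly distributed as $W(f^\circ)+t\sum_js_j\zeta_j$, where the $\zeta_j$ are centered Gaussians of variance at least $c/M$. Maximizing over signs gives, for small $c_1$ and some $c_2>0$,

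$$\Phi(1)\ge ct\sqrt{nM}-2nt^2-2nb(q)\ge4c_2p-2nb(q).$$

There are two cases. Suppose first that $nb(q)\ge c_2p$. Since $p\le8q$, Assumption 5 gives $b(p)\ge p^{-o(1)}b(q)$. Therefore $n\rho_p(n)\ge nb(p)\ge p^{1-o(1)}$, which implies (15).

Otherwise $\Phi(1)\ge2c_2p$. Cover $\mathcal F_p$ by compact subsets of diameter at most $\gamma=1/(np)$, and choose a minimizer of $R$ in each. For $\tau>0$ and $\lambda=\tau/(2B^2)$, every $f$ satisfies

$$E\exp\{\lambda(\sqrt n\,W(f)-\tau nR(f))\}\le1.$$

Sum over the chosen functions and apply Jensen's inequality. Together with (4) and (13), this gives

$$\Phi(\tau)\le\frac{Cp\log^2N}{\tau}+C.$$

Take $\tau$ to be a large constant times $\log^2N$, so that $\Phi(\tau)\le c_2p$. By (9),

$$(\tau-1)\,n\rho_p(n)\ge\Phi(1)-\Phi(\tau)\ge c_2p.$$

Thus $n\rho_p(n)\ge cp/\log^2N$, which again implies (15). Assumption 3 therefore holds, and Theorem 3 completes the proof. $\square$
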